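# Relative-Error Approximation of the Log-Hilbert-Schmidt Distance with an Optimal Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minh, San Biagio, Bazzani, and Murino proved that the Log-Hilbert-Schmidt (Log-HS) distance between two covariance operators is a limit of Log-Euclidean distances between $D\times D$ approximate covariance matrices with a common regularization parameter $\gamma$. We strengthen this limit to sharp relative-error bounds. First, a feature map that distorts the Gram matrix by a factor $\lambda$ distorts the Log-HS distance by at most $\lambda$, for all $\gamma$ at once. Second, for $N$ images of effective dimension at most $r$, we show that $D=O(r/\varepsilon+\varepsilon^{-2}\log N)$ data-independent features preserve all pairwise distances within a factor $1\pm\varepsilon$, provided that the regularization parameter is slightly recalibrated for each image. This order is optimal, even among data-dependent feature maps. The recalibration cannot be dropped: with a common parameter, constant distortion can require $D=\Omega(N)$.

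## 1 INTRODUCTION

An image can be summarized by the covariance of the features observed at its pixels. If these features are first mapped into the Hilbert space of a positive definite kernel, the summary is a covariance operator, and two images can be compared by the Log-HS distance [15]. Computing this distance exactly takes time cubic in the number of pixels for every pair of images.

**Approximate Log-HS distance.** To avoid this cost, Minh, San Biagio, Bazzani, and Murino [14] replace the feature map by a $D$-dimensional one. Their main theorem says that if the approximate kernel converges pointwise and the two regularization parameters are equal, then the approximate distance converges to the exact one. For fixed unequal parameters it diverges. The theorem gives no rate and no uniformity in the images or in the regularization.

**Contributions of this work.** We bound the *relative* error, which remains informative for nearly identical images and for small regularization.

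- For arbitrary feature maps, Theorem 1 gives a non-asymptotic bound with the best constant, independent of the regularization. It implies the convergence theorem of [14].
- With a common regularization parameter, as in [14], every feature map needs dimension $\Omega(N)$ on some set of $N$ images (Theorem 2).
- Our main result, Theorem 3, reduces this to $O(r/\varepsilon+\varepsilon^{-2}\log N)$ by calibrating the parameter for each image. Theorem 4 is the matching lower bound.

**Previous and related work.** The closest quantitative results are due to Minh [13]. He shows that $A\mapsto\log(A+\gamma I)$ is $1/\gamma$-Lipschitz on positive operators in the Hilbert-Schmidt norm, and obtains dimension-independent rates for estimating the Log-HS distance from samples. These errors are additive, so they give no control of the ratio of approximate to exact distance.

Relative-error bounds for Fourier features are known for the kernel distance between *points* [4], [5], [8]. A sketch with an extra additive error is known for kernel means of point sets [16]. Neither setting involves the operator logarithm. Spectral approximation of Gram matrices, which we assume in Theorem 1, is studied in regularized form in [2].

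The calibration equation is not ours. It is Eq. (18) of Romanov, Zhang, and Pilanci [17], who use it to debias a sketched inverse Hessian, building on [6] and [12]. Their estimates concern the resolvent of one matrix. We need the difference of two logarithms, with an error proportional to that difference. The trace obstruction behind Theorem 2 is related to those for quantum channels and positive maps in [9] and [3]. One half of Theorem 4 is a reduction to the theorem of Larsen and Nelson [11]. We know of no earlier relative-error dimension reduction theorem for the Log-HS distance.

**Organization.** Section 2 fixes the notation. Section 3 states the main results. Section 4 treats unequal regularization parameters and inner products, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 COVARIANCE OPERATORS AND THE LOG-HS DISTANCE

Let $K$ be a positive definite kernel on a set $\mathcal X$, with feature map $\Phi:\mathcal X\to\mathcal H$. An *image* is a data matrix $\mathbf x=[x_1,\dots,x_m]$ of points of $\mathcal X$, where $m$ may vary between images. Its Gram matrix is $K[\mathbf x]=(K(x_i,x_j))_{ij}$, and its covariance operator is
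$$C_{\mathbf x}=\tfrac1m\Phi(\mathbf x)J_m\Phi(\mathbf x)^*,\qquad J_m=I_m-\tfrac1m\mathbf 1\mathbf 1^T .$$
An approximate feature map $\hat\Phi:\mathcal X\to\mathbb R^D$ defines in the same way a kernel $\hat K$ and a $D\times D$ matrix $\hat C_{\mathbf x}$.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Hilbert-Schmidt for operators. The letters $c,C$, without an image as subscript, denote positive absolute constants. For positive finite-rank operators $A,B$ and $\gamma>0$, the Log-HS distance between $A+\gamma I$ and $B+\gamma I$ is
$$d_\gamma(A,B)=\|\log(A+\gamma I)-\log(B+\gamma I)\|.$$
The *effective dimension* of $A$ is
$$r_\gamma(A)=\operatorname{tr}[A(A+\gamma I)^{-1}]\le\min\{\operatorname{rank}A,\ \operatorname{tr}A/\gamma\}.$$
If $K(x,x)\le1$ for all $x$, as for the Gaussian kernel $e^{-\|x-y\|^2}$, then $r_\gamma(C_{\mathbf x})\le1/\gamma$ for every image.

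Theorem 2 of [14] states that $d_\gamma(\hat C_{\mathbf x},\hat C_{\mathbf y})\to d_\gamma(C_{\mathbf x},C_{\mathbf y})$ for fixed $\mathbf x,\mathbf y,\gamma$ when $\hat K\to K$ pointwise.

## 3 APPROXIMATE LOG-HS DISTANCE WITH RELATIVE ERROR

### 3.1 Arbitrary feature maps

**Key theoretical question I.** The Lipschitz constant of the regularized logarithm is $1/\gamma$. Does small regularization amplify the error made in approximating the kernel?

In relative terms it does not.

**Theorem 1.** *Let $\mathbf z$ list the distinct columns of $\mathbf x$ and $\mathbf y$. Assume that $\lambda^{-1}K[\mathbf z]\preceq\hat K[\mathbf z]\preceq\lambda K[\mathbf z]$ for some $\lambda\ge1$. Then for every $\gamma>0$,*
$$\lambda^{-1}d_\gamma(C_{\mathbf x},C_{\mathbf y})\le d_\gamma(\hat C_{\mathbf x},\hat C_{\mathbf y})\le\lambda\,d_\gamma(C_{\mathbf x},C_{\mathbf y}).$$
*Neither constant can be improved.*

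If $K[\mathbf z]$ is invertible, as it is for the Gaussian kernel, pointwise convergence of $\hat K$ allows $\lambda\to1$. The convergence in [14] is then relative and uniform over all $\gamma>0$. The singular case of their theorem also follows (Remark 1 in Appendix A).

For example, let $K$ be continuous and shift-invariant with $K(x,x)=1$. Let $K[\mathbf z]$ have size $M$ and least eigenvalue $\lambda_0>0$. The matrix Chernoff inequality [19] concerns the average of $D_0$ i.i.d. positive $M\times M$ matrices with mean $I$ and operator norm at most $R$. For $0<\varepsilon<1$, its spectrum lies in $[1-\varepsilon,1+\varepsilon]$ except with probability $2Me^{-\varepsilon^2D_0/(3R)}$. The Gram matrix of one random Fourier frequency has trace $M$, so after conjugation by $K[\mathbf z]^{-1/2}$ we may take $R=M/\lambda_0$. Hence
$$D_0\ge 3M\lambda_0^{-1}\varepsilon^{-2}\log(2M/\delta)\tag{1}$$
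frequencies give $\lambda=(1-\varepsilon)^{-1}$ with probability at least $1-\delta$.

### 3.2 Calibrated regularization and the optimal dimension

**Key theoretical question II.** The hypothesis of Theorem 1 forces $D\ge\operatorname{rank}K[\mathbf z]$. How small can $D$ be if we only ask that the distances between $N$ images be preserved?

A common regularization parameter rules out a dimension logarithmic in $N$.

**Theorem 2.** *Let $K$ be the Gaussian kernel on $\mathbb R$, and let $\gamma=1$ and $N\ge3$. There are $N$ images, each of effective dimension at most $1$, with the following property. If a map $\hat\Phi:\mathbb R\to\mathbb R^D$ and a number $\hat\gamma>0$ satisfy*
$$\lambda^{-1}d_\gamma(C_{\mathbf x},C_{\mathbf y})\le d_{\hat\gamma}(\hat C_{\mathbf x},\hat C_{\mathbf y})\le\lambda\,d_\gamma(C_{\mathbf x},C_{\mathbf y})$$
*for all pairs of these images, then $D\ge(N-2)/(25\lambda^4)$.*

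We therefore let the parameter depend on the image. Define $\hat\gamma_{\mathbf x}\in[\gamma/2,\gamma]$ by
$$\frac1D\operatorname{tr}(\hat C_{\mathbf x}+\hat\gamma_{\mathbf x}I)^{-1}=\frac1\gamma.\tag{2}$$
There is at most one solution. If there is none in this interval, put $\hat\gamma_{\mathbf x}=\gamma/2$. The *calibrated approximate Log-HS distance* is
$$\hat d(\mathbf x,\mathbf y)=\|\log(\hat C_{\mathbf x}+\hat\gamma_{\mathbf x}I)-\log(\hat C_{\mathbf y}+\hat\gamma_{\mathbf y}I)\|.\tag{3}$$
We use the *Gaussian process feature map*
$$\hat\Phi(x)=D^{-1/2}(g_1(x),\dots,g_D(x)),\tag{4}$$
where the $g_j$ are independent centered Gaussian processes with covariance $K$. It exists for every kernel and does not depend on the data.

**Theorem 3.** *Let $K$ be any positive definite kernel, $\gamma>0$, and $\varepsilon,\delta\in(0,1)$. Let $r\ge\max\{1,r_\gamma(C_{\mathbf x}),r_\gamma(C_{\mathbf y})\}$. If*
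$$D\ge C\Big(\frac r\varepsilon+\frac{\log(2/\delta)}{\varepsilon^2}\Big),$$
*then, with probability at least $1-\delta$, the feature map (4) satisfies*
$$(1-\varepsilon)\,d_\gamma(C_{\mathbf x},C_{\mathbf y})\le\hat d(\mathbf x,\mathbf y)\le(1+\varepsilon)\,d_\gamma(C_{\mathbf x},C_{\mathbf y}).\tag{5}$$
*For $N$ images of effective dimension at most $r$, dimension $D\ge C(r/\varepsilon+\varepsilon^{-2}\log(2N/\delta))$ gives (5) for all pairs simultaneously, with the same probability.*

The number of pixels, the input dimension and $\gamma$ enter only through $r$. There is no conflict with the divergence theorem of [14], because $\hat\gamma_{\mathbf x}-\hat\gamma_{\mathbf y}=O(\gamma r/D)$ tends to zero with $D$.

Both terms in the dimension are necessary.

**Theorem 4.** *Let $0<\varepsilon\le1/10$, $r\in\mathbb N$, and $N\ge\max\{3r/\varepsilon,\varepsilon^{-3}\}$. For the Gaussian kernel on $\mathbb R^N$, there are $\gamma>0$ and $N$ images of effective dimension at most $r$ with the following property. Let $\hat\Phi:\mathbb R^N\to\mathbb R^D$ be any map and let $\hat\gamma_{\mathbf x}\in[\gamma/2,2\gamma]$ be any parameters, all possibly depending on the whole dataset. If the distance (3) satisfies (5) for all pairs, then*
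$$D\ge c\Big(\frac r\varepsilon+\frac{\log N}{\varepsilon^2}\Big).$$

### 3.3 Computational complexity

Equation (2) is a monotone scalar equation in the eigenvalues of $\hat C_{\mathbf x}$, which are needed for the logarithm in any case. Each image is still represented by one symmetric matrix, so the Gaussian kernel built on (3) is positive definite. Given the features, all distances between $N$ images of $m$ pixels cost $O(N(mD^2+D^3)+N^2D^2)$ operations.

Sampling (4) exactly can be expensive. For a shift-invariant kernel, one can instead take $D_0$ Fourier frequencies and multiply the Fourier features by a $D\times2D_0$ matrix of independent $\mathcal N(0,1/D)$ entries. Conditionally on the frequencies, this is (4) for the Fourier kernel. Theorem 1 controls the first stage and Theorem 3 the second. Only the feature evaluation, whose cost is linear in $N$, depends on $D_0$.

## 4 UNEQUAL REGULARIZATION AND THE LOG-HS INNER PRODUCT

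Let $\dim\mathcal H=\infty$ and $\gamma,\mu>0$. Put $L_{\mathbf x}=\log(I+C_{\mathbf x}/\gamma)$ and $L_{\mathbf y}=\log(I+C_{\mathbf y}/\mu)$. The squared Log-HS distance and the Log-HS inner product of $C_{\mathbf x}+\gamma I$ and $C_{\mathbf y}+\mu I$ are, respectively [15],
$$\|L_{\mathbf x}-L_{\mathbf y}\|^2+\log^2(\gamma/\mu),\qquad\langle L_{\mathbf x},L_{\mathbf y}\rangle+\log\gamma\log\mu .$$
The divergences found in [14] occur because the Frobenius norm counts the scalar terms $D$ times. These terms are known exactly, so it is enough to approximate the others. Define $\hat\mu_{\mathbf y}$ by (2) at level $\mu$, and put
$$\hat L_{\mathbf x}=\log[(\hat C_{\mathbf x}+\hat\gamma_{\mathbf x}I)/\gamma],\qquad\hat L_{\mathbf y}=\log[(\hat C_{\mathbf y}+\hat\mu_{\mathbf y}I)/\mu].$$

**Corollary 1.** *Let $r\ge\max\{1,r_\gamma(C_{\mathbf x}),r_\mu(C_{\mathbf y})\}$, and let $D$ and $\hat\Phi$ be as in Theorem 3. With probability at least $1-3\delta$,*
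$$\big|\|\hat L_{\mathbf x}-\hat L_{\mathbf y}\|-\|L_{\mathbf x}-L_{\mathbf y}\|\big|\le\varepsilon\|L_{\mathbf x}-L_{\mathbf y}\|,$$
$$|\langle\hat L_{\mathbf x},\hat L_{\mathbf y}\rangle-\langle L_{\mathbf x},L_{\mathbf y}\rangle|\le3\varepsilon(\|L_{\mathbf x}\|^2+\|L_{\mathbf y}\|^2).$$

## 5 CONCLUSION, DISCUSSION, AND FUTURE WORK

In the parameter range of Theorem 4, the feature dimension needed to preserve Log-HS distances is $\Theta(r/\varepsilon+\varepsilon^{-2}\log N)$. This is a worst-case statement about approximations of the form (3), and it does not cover other ways of encoding images.

Theorem 3 uses the rotation invariance of Gaussian features, and we do not claim it for Fourier features alone. For those, our bound (1) depends on the conditioning of the Gram matrix. It would be useful to attain the optimal dimension with a feature map that is fast to evaluate regardless of conditioning, and to test the effect of calibration on classification.

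## APPENDIX A: PROOFS OF THE MAIN RESULTS

To prove Theorem 3, we start from infinitely many features and delete them one at a time. Passing from $k$ to $k-1$ features changes the logarithm of a suitable distance by a random amount with mean $O(r/k^2)$ and size $O(1/k)$. Summing over $k>D$ gives the two terms of the theorem. We begin with notation and lemmas.

Let $U,V$ be positive semidefinite $k\times k$ matrices, with orthonormal eigenvectors $v_i,w_j$ and eigenvalues $a_i,b_j$. Matrix entries always mean $H_{ij}=v_i^THw_j$. For any matrix $H$, put
$$H_t=(U+tI)^{-1}H(V+tI)^{-1},\qquad\mathcal L_{U,V}(H)=\int_1^\infty H_t\,dt .$$
Then $\mathcal L_{U,V}(H)_{ij}=\ell(a_i,b_j)H_{ij}$, where
$$\ell(a,b)=\int_1^\infty\frac{dt}{(a+t)(b+t)}\in\Big[\frac1{(a+1)(b+1)},\,1\Big].\tag{6}$$
The resolvent identity gives
$$\mathcal L_{U,V}(U-V)=\log(U+I)-\log(V+I).\tag{7}$$
The matrix $(\langle v_i,w_j\rangle^2)$ is doubly stochastic. Hence, if $r_1(U),r_1(V)\le r$,
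$$|\mu_{ij}|\le\frac{a_i}{a_i+1}+\frac{b_j}{b_j+1}\ \text{ for all }i,j\quad\Longrightarrow\quad\sum_{i,j}\mu_{ij}^2\langle v_i,w_j\rangle^2\le4r.\tag{8}$$
Since $I_{ij}=\langle v_i,w_j\rangle$, it follows that $W=\mathcal L_{U,V}(I)$ satisfies
$$\|W-I\|\le2\sqrt r.\tag{9}$$

**Lemma 1.** *Let $A,B\succeq0$, and let $S$ be a square matrix such that $G=S^TS$ satisfies $\lambda^{-1}I\preceq G\preceq\lambda I$. Then for all $\gamma>0$,*
$$\lambda^{-1}d_\gamma(A,B)\le d_\gamma(SAS^T,SBS^T)\le\lambda\,d_\gamma(A,B).$$

*Proof.* The argument is in the spirit of the interpolation of quadratic norms [7]. By scaling, take $\gamma=1$. For $a\ge0$ and $t,t'>0$, partial fractions give
$$\frac1{(a+t)(a+t')}=\frac2\pi\int_0^\infty\frac{(t+t')s^2}{(s^2+t^2)(s^2+t'^2)}\,\frac{ds}{a^2+s^2}.$$
Squaring the integral in (6), we obtain $\ell(a,b)^2=\int_0^\infty h_b(s)(a^2+s^2)^{-1}ds$ with $h_b\ge0$.

Put $\hat A=SAS^T$ and $\hat B=SBS^T$. The matrix
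$$S^T(\hat A^2+s^2I)^{-1}S=(AGA+s^2G^{-1})^{-1}$$
lies between $\lambda^{-1}$ and $\lambda$ times $(A^2+s^2I)^{-1}$. Write $\approx$ for equality up to a factor in $[\lambda^{-1},\lambda]$. Integration against $h_b$ gives $\|\ell(\hat A,b)Sv\|^2\approx\|\ell(A,b)v\|^2$ for all $v$ and $b\ge0$. The same holds for $B$.

Now use $\|\mathcal L_{U,V}(H)\|^2=\sum_j\|\ell(U,b_j)Hw_j\|^2$ twice, transposing in between. With $\Delta=A-B$,
$$\|\mathcal L_{\hat A,\hat B}(S\Delta S^T)\|^2\approx\|\mathcal L_{A,\hat B}(\Delta S^T)\|^2=\|\mathcal L_{\hat B,A}(S\Delta)\|^2\approx\|\mathcal L_{B,A}(\Delta)\|^2.$$
Apply (7) and take square roots. $\square$

Rescaling $S$ and letting $\gamma\to0$ shows that a congruence changes the Log-Euclidean distance [1] by at most the condition number of $S$. A bound obtained through the comparison with the affine-invariant distance in [18] would depend on the conditioning of $A$ and $B$.

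From now on, $u$ is uniform on the unit sphere of $\mathbb R^k$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma 2.** *Let $p\ge2$.*

1. *For every matrix $X$, $\|u^TXu\|_p\le(|\operatorname{tr}X|+Cp\|X\|)/k$.*
2. *If $0\preceq X\preceq2I$, then $\|u^TXu\|_p\le C(\operatorname{tr}X+p)/k$.*
3. *If $Q$ is a homogeneous polynomial of degree $2n$, then $\|Q(u)\|_2\le9^n\|Q(u)\|_1$.*

*Proof.* Write a standard Gaussian vector as $g=\|g\|u$, with independent factors. For $Q$ homogeneous of degree $2n$, we have $\|Q(g)\|_p=\big\|\|g\|^{2n}\big\|_p\|Q(u)\|_p$. Gaussian hypercontractivity [10, Theorem 5.10] gives $\|Q(g)\|_p\le(p-1)^n\|Q(g)\|_2$.

Part 1 follows by applying this to the traceless part of $X$, since $\big\|\|g\|^2\big\|_p\ge k$. Part 2 follows from Gaussian concentration for the $\sqrt2$-Lipschitz function $\|X^{1/2}g\|$. For part 3, hypercontractivity with $p=4$ and the inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ give the claim for $g$. It passes to $u$ because the $L^2$ norm of the radial factor is at least its $L^1$ norm. $\square$

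**Lemma 3.** *Let $\pi_\omega,X_\omega$ be finitely many nonnegative random variables, not necessarily independent. If $\sum_\omega\pi_\omega\le\theta$ and $\sum_\omega\|\pi_\omega\|_2\le\Lambda$, then for $p\ge2$,*
$$\Big\|\sum_\omega\pi_\omega X_\omega\Big\|_p\le\theta^{1-1/p}\Lambda^{1/p}\max_\omega\|X_\omega\|_{2p}.$$

*Proof.* By Jensen's inequality, $(\sum\pi_\omega X_\omega)^p\le\theta^{p-1}\sum\pi_\omega X_\omega^p$. Take expectations and apply the Cauchy-Schwarz inequality to each term. $\square$

The next lemma describes the deletion of one feature. Put $P=I-uu^T$. For a $k\times k$ matrix $X$, let $X'$ be $\frac k{k-1}PXP$, regarded as an operator on $u^\perp$. The absolute constant $c_0>0$ is chosen sufficiently small.

**Lemma 4.** *Let $r_1(U),r_1(V)\le r$, where $1\le r\le c_0k$. There is an event $\Omega$, with indicator $\chi$ and $\mathbb P(\Omega^c)\le e^{-ck}$, such that the following holds for every matrix $H$. With $Z=\mathcal L_{U,V}(H)$, $Z_u=\mathcal L_{U',V'}(H')$ and $\xi=\|Z_u\|^2-\|Z\|^2$,*
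$$\chi|\xi|\le C\|Z\|^2,\qquad\|\chi\xi\|_p\le\frac{Cp}k\|Z\|^2\quad(p\ge2),\qquad|\mathbb E\chi\xi|\le C\,\frac{r\|Z\|^2+(\operatorname{tr}Z)^2}{k^2}.$$

*Proof.* Put $\tau=1-1/k$. Unless limits are shown, integrals are over $[\tau,\infty)$. Let
$$E_t=U(U+tI)^{-1},\quad F_t=V(V+tI)^{-1},\quad\alpha_t=\frac1{1-u^TE_tu},\quad\beta_t=\frac1{1-u^TF_tu}.$$
Write the eigenvalues of $E_t,F_t$ as $e_i\varphi_i(t)$ and $f_j\psi_j(t)$, where $e_i,f_j$ are their values at $\tau$ and $0\le\varphi_i,\psi_j\le1$. Then $\sum e_i\le2r$ and $\sum f_j\le2r$. Define
$$\eta=u^T(E_\tau+F_\tau)u,\qquad\Omega=\{\eta\le1/100\}.$$
Lemma 2 gives $\|\eta\|_p\le C(r+p)/k$. Markov's inequality with $p=2c_0k$ then gives $\mathbb P(\Omega^c)\le e^{-ck}$.

*Step 1: deterministic estimates.* For bounded $\varphi$, put $M[\varphi]=\int\varphi(t)H_t\,dt$, and let $Y=M[1]$. The case $H=0$ is trivial, so normalize $\|Y\|=1$. Put $\rho=r+(\operatorname{tr}Y)^2\le2k$. We claim that $|\varphi|\le1$ implies
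$$|M[\varphi]_{ij}|\le|Y_{ij}|,\qquad|\operatorname{tr}M[\varphi]|\le C\sqrt\rho.\tag{10}$$
Indeed, $M[\varphi]_{ij}=Y_{ij}\int\varphi\,dm_{ij}$, where $m_{ij}$ is the probability measure proportional to $dt/((a_i+t)(b_j+t))$. This proves the first bound.

Let $m_0$ be the probability measure proportional to $dt/t^2$. We obtain $m_{ij}$ by multiplying $m_0$ by a positive function with values in $[1-e_i-f_j,1]$ and normalizing. Thus $\int|dm_{ij}-dm_0|\le2(e_i+f_j)$. Since $\operatorname{tr}X=\sum X_{ij}\langle v_i,w_j\rangle$, the Cauchy-Schwarz inequality and (8) give
$$\operatorname{tr}M[\varphi]=\Big(\int\varphi\,dm_0\Big)\operatorname{tr}Y+O(\sqrt r).$$
This proves the second bound.

Each entry of $H_t$ is the corresponding entry of $H_\tau$ times a factor in $[\tau^2/t^2,1]$. Hence $\tau\|H_\tau\|\le1$, and $Z=Y-H_\tau/k+O(k^{-2})$ in norm. Consequently,
$$\|Z\|^2=1-\tfrac2k\langle Y,H_\tau\rangle+O(k^{-2}),\qquad\operatorname{tr}Z=\operatorname{tr}Y+O(1).\tag{11}$$

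*Step 2: expansion of $Z_u$.* Put $R=(U+tI)^{-1}$. The inverse of $PUP+tI$ on $u^\perp$, extended by zero, is
$$R-\frac{Ruu^TR}{u^TRu}=P(I+\alpha_tE_tuu^T)R.$$
The analogous formula holds for $V$. A change of variable absorbs the factor $k/(k-1)$ and moves the lower limit of integration to $\tau$. Therefore
$$Z_u=\int P(I+\alpha_tE_tuu^T)H_t(I+\beta_tuu^TF_t)P\,dt=P(Y+J)P,$$
where $J=J_1+J_2+J_3$ and
$$J_1=\int\alpha_tE_tuu^TH_t\,dt,\quad J_2=\int\beta_tH_tuu^TF_t\,dt,\quad J_3=\int\alpha_t\beta_t(u^TH_tu)E_tuu^TF_t\,dt.$$
Let $J_1^0,J_2^0$ be $J_1,J_2$ with $\alpha,\beta$ replaced by $1$, and put
$$Q=1-\|Yu\|^2-\|Y^Tu\|^2+2\langle Y,J_1^0+J_2^0\rangle .$$
We have $\|PYP\|^2=1-\|Yu\|^2-\|Y^Tu\|^2+(u^TYu)^2$ and $Y-PYP=uu^TY+PYuu^T$. It follows that
$$\begin{aligned}\big|\|Z_u\|^2-Q\big|\le{}&(u^TYu)^2+\|J\|^2+2\|Yu\|\|Ju\|+2\|Y^Tu\|\|J^Tu\|\\&+2|\langle Y,J-J_1^0-J_2^0\rangle|.\end{aligned}\tag{12}$$

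The terms of order $1/k$ cancel in $\mathbb EQ-\|Z\|^2$. To see this, note that $\frac d{dt}(tH_t)=E_tH_t+H_tF_t-H_t$. Thus $\mathbb E(J_1^0+J_2^0)=(Y-\tau H_\tau)/k$, and (11) gives
$$\mathbb EQ=1-\tfrac{2\tau}k\langle Y,H_\tau\rangle=\|Z\|^2+O(k^{-2}).\tag{13}$$

*Step 3: two rules for random coefficients.* For a random scalar, vector or matrix $X$, write $X\lesssim h$ if $\big\|\chi\|X\|\big\|_p\le Ch(p)$ for all $p\ge2$. Every $h$ below satisfies $h(2p)\le Ch(p)$, so such bounds can be multiplied, by Hölder's inequality. Put
$$\kappa=\min\Big\{1,\frac{r+p}k\Big\},\qquad\nu=\frac{\sqrt\rho+p}k,\qquad\sigma=\frac{\sqrt{p(\rho+p)}}k.$$
Then $\nu\le2\sigma$ and $\kappa p/k\le\sigma^2$.

**(a)** If $X_i\lesssim h$ uniformly in $i$, then $\sum_ie_i\langle v_i,u\rangle^2\|X_i\|\lesssim\kappa h$. The same holds with $f_j,w_j$.

To prove this, apply Lemma 3 to $\chi\|X_i\|$ with $\pi_i=e_i\langle v_i,u\rangle^2/(\eta+r/k)$. Here $\sum\pi_i\le1$ and $\sum\|\pi_i\|_2\le C$. Then multiply by $\eta+r/k\lesssim\kappa$.

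**(b)** Let $\Gamma(\varphi)=\int\varphi(t)\Gamma_t(u)\,dt$, where $\Gamma_t(u)$ is integrable in $t$. Suppose that $\Gamma(\varphi)\lesssim h$ uniformly over deterministic $|\varphi|\le1$. Then, with the same uniformity,
$$\Gamma(\alpha\varphi),\ \Gamma(\beta\varphi),\ \Gamma(\alpha\beta\varphi)\lesssim h,\qquad\Gamma((\alpha-1)\varphi),\ \Gamma((\beta-1)\varphi)\lesssim\kappa h.$$

To prove this, expand on $\Omega$
$$\alpha_t=\sum_{n\ge0}\Big(\sum_ie_i\langle v_i,u\rangle^2\varphi_i(t)\Big)^n.$$
The $n$th term is $\sum_\omega\pi_\omega\varphi_\omega(t)$, where $\omega=(i_1,\dots,i_n)$, $\varphi_\omega=\prod_l\varphi_{i_l}$, and $\pi_\omega=\chi\prod_le_{i_l}\langle v_{i_l},u\rangle^2$. We have $\sum\pi_\omega\le100^{-n}$. Part 3 of Lemma 2 gives
$$\sum_\omega\|\pi_\omega\|_2\le9^n\,\mathbb E(u^TE_\tau u)^n\le9^n.$$
By Lemma 3, the $n$th term contributes at most $C(3/10)^nh(2p)$, which is summable in $n$. The argument for $\beta$ is the same, and applying it to $\varphi\mapsto\Gamma(\alpha\varphi)$ handles $\alpha\beta$. Finally, $\alpha-1=\sum_ie_i\langle v_i,u\rangle^2\alpha\varphi_i$, and similarly for $\beta$, so (a) gives the last two bounds.

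*Step 4: the remainder.* Put $\mathcal N[\varphi]=\int\varphi(t)E_tYH_t^T\,dt$. Then $v_i^T\mathcal N[\varphi]=e_iv_i^TYM[\varphi\varphi_i]^T$. For $|\varphi|\le1$, (10) gives
$$\|v_i^T\mathcal N[\varphi]\|\le\|Y^Tv_i\|,\qquad|v_i^T\mathcal N[\varphi]v_i|\le\|Y^Tv_i\|^2.$$
Thus $\|\mathcal N[\varphi]\|\le1$ and $|\operatorname{tr}\mathcal N[\varphi]|\le1$. By Lemma 2 and (10), for deterministic $|\varphi|\le1$,
$$M[\varphi]u,\ M[\varphi]^Tu\lesssim\sqrt{p/k},\qquad u^TM[\varphi]u\lesssim\nu,\qquad u^T\mathcal N[\varphi]u\lesssim p/k.\tag{14}$$
We also have
$$v_i^TJ_1=e_i\langle v_i,u\rangle u^TM[\alpha\varphi_i],\qquad(J_3)_{ij}=e_if_j\langle v_i,u\rangle\langle w_j,u\rangle\,u^TM[\alpha\beta\varphi_i\psi_j]u.\tag{15}$$
Applying (a) and (b) to (14) and (15), we obtain
$$\|J_1\|^2\lesssim\kappa p/k,\qquad\|J_1u\|^2\lesssim\kappa\nu^2,\qquad\|J_3\|^2\lesssim\kappa^2\nu^2,$$
$$J_1^Tu=M[\alpha-1]^Tu\lesssim\kappa\sqrt{p/k},\qquad\langle Y,J_1-J_1^0\rangle=u^T\mathcal N[\alpha-1]u\lesssim\kappa p/k.$$
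Transposition gives the corresponding bounds for $J_2$. Hence $J\lesssim\sigma$ and $Ju,\,J^Tu\lesssim\sqrt\kappa\,\sigma$. Every contribution to (12), apart from $\langle Y,J_3\rangle$, is therefore $\lesssim\sigma^2$.

For the remaining contribution, put $T_s=-\frac d{ds}(E_sYF_s)$. The eigenvalues of $E_s$ and $F_s$ decrease to zero, so the trace norms satisfy
$$\int\|T_s\|_{\rm tr}\,ds\le\sum_ie_i\|Y^Tv_i\|+\sum_jf_j\|Yw_j\|\le C\sqrt r.$$
Lemma 2 gives $u^TT_su\lesssim(p/k)\|T_s\|_{\rm tr}$. By Fubini's theorem, (b) and Minkowski's inequality,
$$\langle Y,J_3\rangle=\int(u^TT_su)\big(u^TM[\alpha\beta\mathbf 1_{[\tau,s]}]u\big)\,ds\lesssim\frac{p\sqrt r}k\,\nu .$$
For $p\le\sqrt\rho$, this bound is at most $2\sigma^2$. For $p>\sqrt\rho$, use instead $|\langle Y,J_3\rangle|\le\|J_3\|\lesssim\kappa\nu$, where now $\kappa\nu\le2\sigma^2$. We have shown that
$$\|Z_u\|^2-Q\lesssim p(\rho+p)/k^2.\tag{16}$$

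*Step 5: conclusion.* On $\Omega$ we have $\alpha,\beta\le2$, so (10) and (15) give $\|Z_u\|\le C$. With (11), this proves the first assertion, and also the second for $p>k$.

Since $\langle Y,J_1^0\rangle=u^T\mathcal N[1]u$, and similarly for $J_2^0$, we have $|Q|\le C$ everywhere and $Q-1\lesssim p/k$. The second assertion for $p\le k$ follows from (11) and (16). The third follows from (11), (13), (16) with $p=2$, and the bound on $\mathbb P(\Omega^c)$. $\square$

The term $(\operatorname{tr}Z)^2$ in Lemma 4 can be as large as $k\|Z\|^2$. To remove it, we work with
$$q(U,V)=\min_{s\in\mathbb R}\|\mathcal L_{U,V}(U-V+sI)\|.$$
If $q(U,V)=0$, then $U-V$ is a multiple of the identity, so $q(U',V')=0$ as well.

**Lemma 5.** *Under the hypotheses of Lemma 4, suppose that $q(U,V)>0$. Let $\zeta=\log[q(U',V')^2/q(U,V)^2]$ and $\bar\zeta=\max\{-1,\min\{1,\zeta\}\}$. Then*
$$\mathbb P(\zeta\ne\bar\zeta)\le Ce^{-ck},\qquad\|\bar\zeta\|_p\le Cp/k\quad(p\ge2),\qquad|\mathbb E\bar\zeta|\le Cr/k^2.$$

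*Proof.* Let $Z$ be the minimizing matrix $\mathcal L_{U,V}(U-V+sI)$ divided by its norm, and let $\bar W=W/\|W\|$. These two matrices are orthonormal. By (9), $|\operatorname{tr}Z|=|\langle Z,I-W\rangle|\le2\sqrt r$.

The map $Z\mapsto Z_u$ of Lemma 4 is linear. Write the Gram matrix of $Z_u,\bar W_u$ as $I_2+(\xi_{ab})$. Lemma 4 and polarization give
$$\chi|\xi_{ab}|\le C,\qquad\|\chi\xi_{ab}\|_p\le Cp/k,\qquad|\mathbb E\chi\xi_{11}|\le Cr/k^2.$$
By Markov's inequality, $\Omega_1=\Omega\cap\{\max|\xi_{ab}|\le1/4\}$ satisfies $\mathbb P(\Omega_1^c)\le Ce^{-ck}$.

Since $I'$ is a multiple of the identity, $q(U',V')/q(U,V)$ is the distance from $Z_u$ to the span of $\bar W_u$. On $\Omega_1$, therefore,
$$\zeta=\log\Big(1+\xi_{11}-\frac{\xi_{12}^2}{1+\xi_{22}}\Big)=\xi_{11}+O(\xi_{11}^2+\xi_{12}^2),\qquad|\zeta|\le1.$$
The complement of $\Omega_1$ contributes $O(e^{-ck})$ to the mean and at most $Ce^{-ck/p}\le Cp/k$ to the $L^p$ norm. The three bounds follow. $\square$

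The calibration (2) nearly attains the minimum defining $q$, although it treats the two matrices separately.

**Lemma 6.** *Let $U,V\succeq0$ have size $D$, with $r_1(U),r_1(V)\le r\le c_0D$. Then Eq. (2) at level $\gamma=1$ has solutions $\gamma_U,\gamma_V\in[1-2r/D,1]$, and*
$$\|\log(U+\gamma_UI)-\log(V+\gamma_VI)\|=(1+O(r/D))\,q(U,V).$$

*Proof.* The equation for $U$ reads $s=1-r_s(U)/D$, and $0\le r_s(U)\le2r$ for $s\in[1/2,1]$. The intermediate value theorem gives the first claim.

Put $H=U-V+(\gamma_U-\gamma_V)I$ and $Z=\mathcal L_{U,V}(H)$. The difference of logarithms has entries
$$H_{ij}\int_0^\infty\frac{dt}{(a_i+\gamma_U+t)(b_j+\gamma_V+t)}.$$
The integral lies between $\ell(a_i,b_j)$ and $\ell(a_i,b_j)/(\gamma_U\gamma_V)$. So the difference has norm $(1+O(r/D))\|Z\|$.

By calibration,
$$\operatorname{tr}[(U+\gamma_UI)^{-1}H(V+\gamma_VI)^{-1}]=\operatorname{tr}(V+\gamma_VI)^{-1}-\operatorname{tr}(U+\gamma_UI)^{-1}=0.$$
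Equivalently, $\langle Z,\tilde W\rangle=0$, where
$$\tilde W_{ij}=\frac{\gamma_U\gamma_V}{(a_i+\gamma_U)(b_j+\gamma_V)\,\ell(a_i,b_j)}\,\langle v_i,w_j\rangle .$$
By (6), the fraction lies between $1-\frac{2a_i}{a_i+1}-\frac{2b_j}{b_j+1}$ and $1$. Hence (8) and (9) give $\|\tilde W-W\|\le6\sqrt r$, and so $|\langle Z,W\rangle|\le6\sqrt r\|Z\|$. Also $\|W\|\ge\sqrt D/2$ by (9). Thus
$$q(U,V)^2=\|Z\|^2-\frac{\langle Z,W\rangle^2}{\|W\|^2}=(1-O(r/D))\|Z\|^2.\qquad\square$$

***Proof of Theorem 1.*** The hypothesis shows that $\Phi(z_i)\mapsto\hat\Phi(z_i)$ extends to an isomorphism $S$ between the two spans, with $\lambda^{-1}I\preceq S^*S\preceq\lambda I$. On these spans, $\hat C_{\mathbf x}=SC_{\mathbf x}S^*$ and $\hat C_{\mathbf y}=SC_{\mathbf y}S^*$. The covariance operators vanish on the orthogonal complements, so Lemma 1 gives the inequalities.

For sharpness, take $\hat K[\mathbf z]=\lambda^{\pm1}K[\mathbf z]$ and $C_{\mathbf x}\ne C_{\mathbf y}$. Since $\gamma d_\gamma(A,B)\to\|A-B\|$ as $\gamma\to\infty$, the ratio of the distances tends to $\lambda^{\pm1}$. $\square$

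**Remark 1.** Suppose that $K[\mathbf z]$ is singular and $\hat K\to K$ pointwise. Append $\sqrt s$ times the $i$th standard basis vector to both $\Phi(z_i)$ and $\hat\Phi(z_i)$. This adds $sI$ to both Gram matrices, so Theorem 1 applies with $\lambda\to1$. The covariance operators change by $O(\sqrt s)$, uniformly in $D$. By (6) and (7), the distances change by $O(\sqrt s/\gamma)$. Letting $D\to\infty$ and then $s\to0$ recovers [14, Theorem 2].

***Proof of Theorem 3.*** Identify the span of the features of $\mathbf x$ and $\mathbf y$ with $\mathbb R^n$. Put $A=C_{\mathbf x}/\gamma$ and $B=C_{\mathbf y}/\gamma$, which reduces the problem to $\gamma=1$. We use only that $A,B\succeq0$ and $r_1(A),r_1(B)\le r$.

Realize the processes on the data as $\langle g_j,\Phi(\cdot)\rangle$, where $g_1,g_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^n$. Define
$$S_k=k^{-1/2}[g_1,\dots,g_k]^T,\quad G_k=S_k^TS_k,\quad U_k=S_kAS_k^T,\quad V_k=S_kBS_k^T,$$
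and $q_k=q(U_k,V_k)$. By orthogonal invariance, $q_k$, $r_1(U_k)$ and $r_1(V_k)$ are functions of $G_k$.

*The effective dimensions.* Since $f(s)=s/(s+1)$ is concave, so is $X\mapsto\operatorname{tr}f(X)$. Its tangent inequality at $A$ gives
$$r_1(U_k)=\operatorname{tr}f(A^{1/2}G_kA^{1/2})\le r+\frac1k\sum_{j\le k}g_j^TTg_j,\qquad T=A(A+I)^{-2}.$$
As $\operatorname{tr}T\le r$, Jensen's inequality gives $\mathbb E\exp(g_j^TTg_j/(4r))\le\sqrt2$. Therefore $\mathbb P(r_1(U_k)>5r)\le(\sqrt2/e)^k$. The event $\mathcal E_k=\{r_1(U_k),r_1(V_k)\le5r\}$ thus has probability at least $1-2e^{-k/2}$. Our assumption on $D$ ensures that $5r\le c_0D$.

*The limit.* Almost surely $G_k\to I$. Let $Z_k=\log(U_k+I)-\log(V_k+I)$. Lemma 1, applied on the range of $S_k$, gives $\|Z_k\|\to d_1(A,B)$. The matrices $U_k,V_k,Z_k$ have rank at most $n$. By (9), $W_k=\mathcal L_{U_k,V_k}(I)$ satisfies
$$|\langle Z_k,W_k\rangle|\le3\sqrt n\|Z_k\|,\qquad\|W_k\|\ge\sqrt k-2\sqrt n.$$
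Hence $q_k\to d_1(A,B)$ almost surely.

*The reverse martingale.* The $\sigma$-fields $\mathcal F_k=\sigma(G_k,g_{k+1},g_{k+2},\dots)$ decrease with $k$. Replacing $S_k$ by $OS_k$, for an independent Haar orthogonal matrix $O$, fixes $G_k$ and preserves the joint law of $(S_k,g_{k+1},\dots)$. Moreover, $S_{k-1}$ consists of the first $k-1$ rows of $S_k$, multiplied by $\sqrt{k/(k-1)}$. So, conditionally on $\mathcal F_k$, the variable $q_{k-1}$ has the law of $q(U_k',V_k')$ with $u$ uniform.

On $\mathcal E_k\cap\{q_k>0\}$, let $\bar\zeta_k$ be $\log(q_{k-1}^2/q_k^2)$ truncated to $[-1,1]$. Elsewhere put $\bar\zeta_k=0$. This variable is $\mathcal F_{k-1}$-measurable. Let $\mu_k=\mathbb E(\bar\zeta_k\mid\mathcal F_k)$. For $k>D$, Lemma 5 and the exponential series give
$$|\mu_k|\le Cr/k^2,\qquad\mathbb E\big(e^{s(\bar\zeta_k-\mu_k)}\mid\mathcal F_k\big)\le e^{Cs^2/k^2}\quad(|s|\le ck).$$
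The series $\Sigma=\sum_{k>D}(\bar\zeta_k-\mu_k)$ has orthogonal terms and converges in $L^2$, hence almost surely along a subsequence. Successive conditioning and Fatou's lemma give $\mathbb Ee^{s\Sigma}\le e^{Cs^2/D}$ for $|s|\le cD$. Thus
$$\mathbb P(|\Sigma|>\varepsilon/2)\le2e^{-c\varepsilon^2D}.$$

Outside an event of probability $Ce^{-cD}$, all $\mathcal E_k$ with $k\ge D$ hold and no truncation occurs. Then $q_{k-1}^2=e^{\bar\zeta_k}q_k^2$ for all $k>D$. Passing to the limit,
$$q_D^2=d_1(A,B)^2\exp(\Sigma+O(r/D)).$$
Lemma 6 now gives
$$\hat d(\mathbf x,\mathbf y)=d_1(A,B)\exp(\Sigma/2+O(r/D)).$$
For $D$ as in the statement, this proves (5) with probability at least $1-\delta$. The claim for $N$ images follows by a union bound. $\square$

***Proof of Corollary 1.*** Apply the preceding proof to the pairs $(A,B)$, $(A,0)$ and $(B,0)$, with $A=C_{\mathbf x}/\gamma$ and $B=C_{\mathbf y}/\mu$. The calibrated parameter of the zero matrix is $1$. Thus $\|L_{\mathbf x}-L_{\mathbf y}\|$, $\|L_{\mathbf x}\|$ and $\|L_{\mathbf y}\|$ are preserved within a factor $1\pm\varepsilon$, and their squares within $1\pm3\varepsilon$. Polarization gives the second bound, because $\langle L_{\mathbf x},L_{\mathbf y}\rangle\ge0$ implies $\|L_{\mathbf x}-L_{\mathbf y}\|^2\le\|L_{\mathbf x}\|^2+\|L_{\mathbf y}\|^2$. $\square$

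***Proof of Theorem 2.*** Put $T=N-2$. Choose $2T$ points so far apart that their Gram matrix lies between $I/2$ and $2I$, and split them into $T$ pairs. The images are a single point, the $T$ pairs, and the union of the pairs. Denote their covariance operators by $0,C_1,\dots,C_T,C_*$. All have trace at most $1$, hence effective dimension at most $1$.

Each $C_i$ has rank one, with eigenvalue at least $1/4$, while $\|C_*\|_{\rm op}\le1/T$. Therefore
$$d_1(C_i,0)\ge\log(5/4)>1/5,\qquad d_1(C_*,0)\le\|C_*\|\le T^{-1/2}.$$
By rescaling $\hat\Phi$, assume that $\hat\gamma=1$. The law of total variance gives $\operatorname{tr}\hat C_*\ge T^{-1}\sum_i\operatorname{tr}\hat C_i$. Since each $\hat C_i$ has rank at most one,
$$\lambda\sqrt{D/T}\ge\sqrt D\,d_1(\hat C_*,0)\ge\operatorname{tr}\log(I+\hat C_*)\ge\log(1+\operatorname{tr}\hat C_*)\ge\min_id_1(\hat C_i,0)\ge\frac1{5\lambda}.$$
This gives $D\ge T/(25\lambda^4)$. $\square$

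***Proof of Theorem 4.*** We give one family of images for each of the two terms. The theorem follows by taking the family with the larger bound and repeating images to reach $N$. Both families contain a one-point image, indexed by $0$. All covariance operators have rank at most $r$, hence effective dimension at most $r$ for every $\gamma$.

*Passing to the limit $\gamma\to0$.* Fix a family, and let $\Pi_i$ be the projection onto the range of its $i$th covariance operator. Then $d_\gamma(C_i,C_j)/\log(1/\gamma)\to\|\Pi_i-\Pi_j\|$ as $\gamma\to0$.

Suppose that (5) can be achieved in a fixed dimension $D$ along a sequence $\gamma\to0$. Comparison with image $0$ shows that the matrices $\log(I+\hat C_i/\hat\gamma_i)/\log(1/\gamma)$ are bounded. Along a subsequence they converge to matrices $X_i\succeq0$. The scalars $\log(\hat\gamma_i/\hat\gamma_j)$ are bounded, so they disappear in the limit, and
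$$X_0=0,\qquad(1-\varepsilon)\|\Pi_i-\Pi_j\|\le\|X_i-X_j\|\le(1+\varepsilon)\|\Pi_i-\Pi_j\|.\tag{17}$$
Only finitely many dimensions lie below any given bound. So a lower bound on $D$ for these limits holds for all sufficiently small $\gamma$.

*The term $r/\varepsilon$.* Let $T=\lceil1/\varepsilon\rceil$. Take $T$ translates $[z_{i0},\dots,z_{ir}]$ of a set of $r+1$ distinct points. Their projections $\Pi_i$ have rank $r$. Place the translates so far apart that $\langle\Pi_i,\Pi_j\rangle\le\varepsilon r$ for $i\ne j$. Add the two-point images $[z_{i0},z_{il}]$, indexed by $il$. Including image $0$, there are $T(r+1)+1\le N$ images.

For every feature map,
$$\operatorname{tr}\hat C_i\le\max_l\|\hat\Phi(z_{il})-\hat\Phi(z_{i0})\|^2=4\max_l\|\hat C_{il}\|_{\rm op}.$$
Thus $\|X_i\|_{\rm op}\le\max_l\|X_{il}\|\le1+\varepsilon$. By (17), for $i\ne j$,
$$\operatorname{tr}X_i\ge\frac{(1-\varepsilon)^2r}{1+\varepsilon}\ge\frac r2,\qquad\langle X_i,X_j\rangle\le(1+\varepsilon)^2r-(1-\varepsilon)^3r\le5\varepsilon r.$$
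As in the proof of the Welch bound, we compare the trace and the norm of the sum:
$$\frac{(Tr/2)^2}D\le\Big\|\sum_{i=1}^TX_i\Big\|^2\le T(1+\varepsilon)^2r+5\varepsilon rT^2\le7\varepsilon rT^2.$$
Hence $D\ge r/(28\varepsilon)$.

*The term $\varepsilon^{-2}\log N$.* Larsen and Nelson [11] prove the following. If $n\ge2$ and $n^{-0.4999}<\varepsilon'<1$, there are $n$ points $y_i\in\mathbb R^n$ such that any map into $\mathbb R^D$ preserving their squared distances within a factor $1\pm\varepsilon'$ has $D\ge c\,\varepsilon'^{-2}\log n$. We take $n=N-1$ and $\varepsilon'=5\varepsilon$, which is allowed because $N\ge\varepsilon^{-3}$.

Let $z_i\in\mathbb R^N$ be the unit vector in the direction $(1,hy_i)$, and take the images $[0,sz_i]$. As $s\to0$,
$$\langle\Phi(sz_i)-\Phi(0),\Phi(sz_j)-\Phi(0)\rangle=2s^2\langle z_i,z_j\rangle+O(s^4).$$
Hence $\|\Pi_i-\Pi_j\|^2\to2-2\langle z_i,z_j\rangle^2$. Choosing $s$ sufficiently small in terms of $h$, we obtain
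$$\|\Pi_i-\Pi_j\|=(1+o(1))\sqrt2\,h\|y_i-y_j\|\qquad(h\to0).$$
Here and below, the error terms depend only on the points $y_i$.

The limits have rank one, say $X_i=f_if_i^T$, with $f_i\in\mathbb R^D$ and $|\|f_i\|^2-1|\le\varepsilon$. Choose the signs so that $\langle f_i,f_1\rangle\ge0$. Since $\|X_i-X_1\|^2\ge\frac12\|f_i-f_1\|^2\|f_i+f_1\|^2$, we get $f_i=f_1+O(h)$.

The linear map $\Lambda f=f_1f^T+ff_1^T$ has a $D$-dimensional range and satisfies $\|\Lambda f\|\ge\|f\|$. Moreover,
$$X_i-X_j=\Lambda(f_i-f_j)+(f_i-f_1)(f_i-f_j)^T+(f_i-f_j)(f_j-f_1)^T.$$
Therefore $\|X_i-X_j\|=(1+O(h))\|\Lambda f_i-\Lambda f_j\|$. For a sufficiently small fixed $h$, the map $y_i\mapsto\Lambda f_i/(\sqrt2\,h)$ preserves distances within a factor $1\pm2\varepsilon$, and hence squared distances within $1\pm5\varepsilon$. The theorem of Larsen and Nelson gives $D\ge c\,\varepsilon^{-2}\log N$. $\square$

## REFERENCES

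[1] V. Arsigny, P. Fillard, X. Pennec, and N. Ayache, "Geometric means in a novel vector space structure on symmetric positive-definite matrices," *SIAM J. Matrix Anal. Appl.*, vol. 29, no. 1, 2007.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees," in *ICML*, 2017.

[3] A. Bluhm and D. Stilck França, "Dimensionality reduction of SDPs through sketching," arXiv:1707.09863, 2017.

[4] D. Chen and J. M. Phillips, "Relative error embeddings of the Gaussian kernel distance," in *ALT*, 2017, pp. 560–576.

[5] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, "On the relative error of random Fourier features for preserving kernel distance," arXiv:2210.00244, 2022.

[6] M. Dereziński, B. Bartan, M. Pilanci, and M. W. Mahoney, "Debiasing distributed second order optimization with surrogate sketching and scaled regularization," in *NeurIPS*, 2020.

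[7] W. F. Donoghue, "The interpolation of quadratic norms," *Acta Mathematica*, vol. 118, 1967.

[8] S. Dutta and K. Dutta, "Low-dimensional embeddings for Gaussian kernels on manifolds," arXiv:2609.15179, 2026.

[9] A. W. Harrow, A. Montanaro, and A. J. Short, "Limitations on quantum dimensionality reduction," arXiv:1012.2262, 2010.

[10] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] K. G. Larsen and J. Nelson, "Optimality of the Johnson-Lindenstrauss lemma," in *FOCS*, 2017; arXiv:1609.02094.

[12] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani, "Asymptotics of the sketched pseudoinverse," *SIAM J. Math. Data Sci.*, 2024.

[13] H. Q. Minh, "Estimation of Riemannian distances between covariance operators and Gaussian processes," arXiv:2108.11683, 2021.

[14] H. Q. Minh, M. San Biagio, L. Bazzani, and V. Murino, "Kernel methods on approximate infinite-dimensional covariance operators for image classification," arXiv:1609.09251, 2016.

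[15] H. Q. Minh, M. San Biagio, and V. Murino, "Log-Hilbert-Schmidt metric between positive definite operators on Hilbert spaces," in *NIPS*, 2014.

[16] J. M. Phillips and W. M. Tai, "The GaussianSketch for almost relative error kernel distance," arXiv:1811.04136, 2018.

[17] E. Romanov, F. Zhang, and M. Pilanci, "Newton meets Marchenko-Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing," arXiv:2410.01374, 2024.

[18] N. Sharon and H. Wendland, "Multilevel kernel approximation of log-Euclidean manifold-valued functions," arXiv:2611.08817, 2026.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
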